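# Learning-based Robust Optimization below the Scenario Sample Size: Procedures and Objective Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based robust optimization certifies feasibility for a chance-constrained program from a sample whose size does not depend on the dimension, but it does not bound the resulting loss in objective. We determine this loss for packing and covering constraints, with no distributional assumptions. Applied to a barrier-regularized initial solution, the reconstruction step of Hong, Huang and Lam comes within a factor of about $(1\pm\sqrt{\nu/(n\epsilon)})^2$ of the scenario value. Here $n$ is the sample size, $\epsilon$ is the tolerance level, and $\nu$ is the barrier parameter of the underlying cone, which can be far below its dimension. We prove lower bounds of matching order for linear, second-order cone and semidefinite programs. We also characterize the cones on which covering problems can be solved near-optimally from a dimension-free sample.

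## 1. Introduction

Decisions that must respect uncertain constraints are often computed from far fewer observations than classical theory prescribes. This paper studies how good such a decision can be when its feasibility must still be certified.

We consider a chance-constrained program (CCP)
$$\text{optimize } c'x\quad\text{subject to}\quad V(x)\le\epsilon,\quad x\in\mathcal X\subset\mathbb R^d,\tag{1}$$
where $V(x)$ is the probability that $x$ violates a random system $\xi$ of linear inequalities. The law $P$ of $\xi$ is known only through $n$ i.i.d. observations. Scenario generation (SG) imposes all the observed inequalities. Its solution is feasible with confidence $1-\delta$ once $n$ is of order $(d+\log(1/\delta))/\epsilon$, and in general no sooner (Campi and Garatti 2008).

Hong, Huang and Lam (2017) removed $d$ from this requirement by robust optimization (RO) with split data. Their Phase 1 chooses the shape of an uncertainty set. Their Phase 2 sets its size by an order statistic, which takes only $\log\delta/\log(1-\epsilon)$ observations. They also proposed *reconstruction*, in which the shape is taken from an initial solution. In their experiments, reconstruction often performs well at sample sizes where SG is infeasible, but their theory compares it only with the initial solution. We ask: *with the best initial solution, how close to optimal is reconstruction when $n\ll d/\epsilon$, and when is its objective performance dimension-free as well?*

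We answer this for covering and packing constraints over a cone. Our main finding is that reconstruction replaces $d$ by the barrier parameter $\nu$ of the cone. A relative loss of $\eta$ takes $O((\nu/\eta^2+\log(1/\delta))/\epsilon)$ observations, whatever the number of joint constraints or the size of their coefficients. For a $p\times p$ semidefinite variable this is linear in $p$, whereas SG needs a quadratic number. For a linear program whose rows lie in $L$ ellipsoids inside the nonnegative orthant, it depends on $L$ and not on $d$. For general covering linear programs, the best approximation ratio is of order $d/(n\epsilon)$. Finally, we show that for covering problems the only obstruction to dimension-free optimality is an approximate copy of a large orthant in the cone.

Several existing methods reduce the sample size of SG. Support-rank bounds (Schildbach et al. 2013) require the constraints to involve few directions. A posteriori bounds (Campi and Garatti 2018, Calafiore 2026) depend on the number of support constraints, which can reach $d$. FAST (Carè et al. 2014) moves the SG solution toward a robust point, and its loss is observed afterwards. Lam and Qian (2019) obtain optimality along a given solution path. Choi et al. (2026) scale decisions to improve the dependence on $\epsilon$ under tail assumptions. The margin bounds of Lauer (2023) are dimension-free, but they require norm bounds and an additive margin, and they grow with the number of joint constraints. We are not aware of earlier distribution-free approximation ratios for these problems in the range $n\ll d/\epsilon$.

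The closest results outside this literature concern sparsification. Extending Batson et al. (2012), Saunderson (2025) shows that sums in a cone have sparsifiers of size $O(\nu^2/\eta^2)$, and of size $O(\nu/\eta^2)$ for a special class of barriers. Such results preserve the value of a given program, but they do not make its solution satisfy unseen constraints. Our bound does so, and it is linear in $\nu$ for every barrier.

We borrow several techniques. Barrier regularization in learning goes back to Abernethy et al. (2008), and Tsai et al. (2023) use it to obtain a $\tilde O(\sqrt{p/n})$ rate for the logarithmic loss over density matrices. Bounding leave-one-out errors through multipliers is familiar from support vector machines (Jaakkola and Haussler 1999). Relaxing and then scaling a covering CCP is due to Xie and Ahmed (2020). The passage from leave-one-out bounds to high confidence follows Aden-Ali et al. (2023).

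Section 2 gives the procedure and its guarantees. Section 3 states the lower bounds and the characterization, which are proved in the Appendix. Section 4 collects the resulting rates.

## 2. Framework and Objective Guarantees

Let $\mathcal K\subset\mathbb R^d$ be a proper cone (closed, convex, pointed, with nonempty interior $\mathcal K^\circ$). Let $\mathcal K^*$ be its dual, and write $x\preceq y$ if $y-x\in\mathcal K$. The decision set $\mathcal X\subset\mathcal K$ is a closed convex cone that meets $\mathcal K^\circ$, and $c'x>0$ on $\mathcal X\setminus\{0\}$.

An observation $\xi$ is a finite nonempty set of rows $a\in\mathcal K^*$, each already divided by its positive, possibly random, right hand side. We treat two forms of (1).

1. *Covering:* minimize $c'x$, with safety condition $g(x;\xi):=\min_{a\in\xi}a'x\ge1$. We assume the rows are nonzero.
2. *Packing:* maximize $c'x$, with safety condition $g(x;\xi):=\max_{a\in\xi}a'x\le1$. We assume $g(\cdot;\xi)>0$ on $\mathcal X\setminus\{0\}$, which an arbitrarily loose budget row ensures.

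In both cases $g(\cdot;\xi)$ is positively homogeneous and nondecreasing for $\preceq$.

Let $v(\epsilon_0)$ be the optimal value of (1) at tolerance $\epsilon_0$. For a data set $S$, let $\hat v_h(S)$ be the best value among decisions that violate at most $h$ of its observations. Thus $\hat v_0(S)$ is the SG value, and it is almost surely at least as good as $v(0)$.

Let $F$ be a self-concordant barrier for $\mathcal K$ with $F(tx)=F(x)-\nu\log t$. One can take $\nu=d$ for $\mathbb R^d_+$, $\nu=p$ for the cone $\mathbb S^p_+$ of positive semidefinite matrices, $\nu=2L$ for a product of $L$ second-order cones, and $\nu=O(d)$ in general. We use the following standard facts (Nesterov and Nemirovskii 1994, Chapter 2; Nesterov 2018, Chapter 5). The function $F$ is strictly convex, and for $x,y\in\mathcal K^\circ$ and $r^2=(y-x)'\nabla^2F(x)(y-x)$ with $r\ge 0$,
$$\nabla F(x)'x=-\nu,\qquad-\nabla F(x)\in\mathcal K^*,\tag{2}$$
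$$y\preceq(1+r)x,\qquad(\nabla F(y)-\nabla F(x))'(y-x)\ge\frac{r^2}{1+r}.\tag{3}$$

### 2.1. Reconstruction as Rescaling

Split the data $D$ into $D_1$ and $D_2$, of sizes $n_1$ and $n_2\ge\log\delta/\log(1-\epsilon)$. Let $x_0\in\mathcal X\cap\mathcal K^\circ$ be independent of $D_2$. Let $R$ be the largest integer with $P(\mathrm{Bin}(n_2,\epsilon)\le R)\le\delta$, so that $n_2-R$ is the index $i^*$ of Hong et al.

For covering, let $s$ be the $(R+1)$-th smallest value of $g(x_0;\xi)$ on $D_2$. The reconstructed uncertainty set is $\{\xi:g(x_0;\xi)\ge s\}$. The half-space $\{a\in\mathbb R^d:a'x_0\ge s\}$ lies in $\{a:a'x\ge1\}$ exactly when $x=tx_0$ with $t\ge1/s$. Hence the reconstructed RO returns $x_0/s$, as Hong et al. observed for a single row. The same holds for packing, with $s$ the $(R+1)$-th largest value.

**Lemma 1 (Properties of reconstruction).**

1. *With probability at least $1-\delta$, $V(x_0/s)\le\epsilon$.*
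2. *If $x_0$ violates at most $R$ observations of $D_2$, then $x_0/s$ has an objective value at least as good as $x_0$.*

*Proof of Lemma 1.* Part 1 is the guarantee of Hong et al., which we check without assuming continuity. For covering, choose $t$ with $P(g(x_0;\xi)<t)\le\epsilon\le P(g(x_0;\xi)\le t)$. If $V(x_0/s)>\epsilon$, then $s>t$, so at most $R$ observations have $g(x_0;\xi)\le t$. This has probability at most $\delta$. In Part 2 we have $s\ge1$. Packing is symmetric. ∎

### 2.2. Learning the Initial Solution

SG needs $d/\epsilon$ observations because up to $d$ of them can each move its solution. With a barrier, the relative movement caused by an observation is bounded by its Lagrange multiplier. The multipliers have a fixed total, so few movements are large, and rescaling absorbs the others.

Write $g_j=g(\cdot;\xi_j)$ for the observations in a data set $S$.

*Packing.* Fix $k>\nu$, and set $q=\sqrt{\nu k}-\nu$ and $h=0$. Solve
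$$\text{minimize } F(x)-q\log c'x\quad\text{subject to}\quad g_j(x)\le1\ (j\in S),\quad x\in\mathcal X\cap\mathcal K^\circ,\tag{4}$$
and put $\hat x(S)=(1-\sqrt{\nu/k})\,x$.

*Covering.* Fix $k>1$, an integer $h$ with $0\le h<|S|$, and $k_0\ge0$ such that $\zeta:=1/k+h/k_0<1$, where $0/0=0$. Set $q=\sqrt{\nu k}$. Over $x\in\mathcal X\cap\mathcal K^\circ$, $\tau>0$ and $u\ge0$, solve
$$\text{minimize } c'x+F(x)-q\log\tau\quad\text{subject to}\quad g_j(x)+u_j\ge\tau\ (j\in S),\quad\sum_ju_j\le h\tau,\tag{5}$$
and put $\hat x(S)=\theta x/\tau$, where $\theta=(1+\sqrt{\nu/k})/(1-\zeta)^2$.

Both programs are convex. The feasible set of (4) is bounded. In (5), we have $(|S|-h)\tau\le\sum_jg_j(x)$, and $c'x$ dominates the logarithmic terms for large $x$. So both programs have compact sublevel sets and attain their minima. By strict convexity, $\hat x(S)$ is unique and does not depend on the order of the data.

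**Theorem 1 (Value and stability of the initial solution).** *For every $S$,*
$$c'\hat x(S)\ge\Big(1-\sqrt{\nu/k}\Big)^2\hat v_0(S)\ \ \text{(packing)},\qquad c'\hat x(S)\le\frac{\big(1+\sqrt{\nu/k}\big)^2}{(1-\zeta)^2}\,\hat v_h(S)\ \ \text{(covering)}.\tag{6}$$
*If $|S|\ge h+2$, there are at most $k+k_0$ indices $i$ such that $\hat x(S\setminus\{i\})$ violates $\xi_i$. When $h=0$ one may take $k_0=0$.*

By exchangeability, the case $h=0$ gives $E[V(\hat x(D_1))]\le k/(n_1+1)$. The corresponding bound for SG is $d/(n_1+1)$.

*Proof of Theorem 1.* Each program minimizes a differentiable convex function $\Phi(z)$ over a convex set $Z$, subject to convex constraints $G_j(z)\le0$. For packing, $z=x$ and $G_j=g_j(x)-1$. For covering, $z=(x,\tau,u)$ and $G_j=\tau-g_j(x)-u_j$. The remaining constraints define $Z$.

Slater's condition holds, by taking $x$ or $\tau$ small. So the solution $z$ has multipliers $\lambda_j\ge0$ with $\lambda_jG_j(z)=0$ and
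$$\nabla\Phi(z)'(y-z)+\sum_j\lambda_jG_j(y)\ge0\qquad\text{for all }y\in Z.\tag{7}$$
Let $\tilde z$ solve the program for $S\setminus\{i\}$, with $\tilde u_i=0$ in the covering case. Since $z$ stays feasible when $i$ is dropped, $\nabla\Phi(\tilde z)'(z-\tilde z)\ge0$. Adding (7) at $y=\tilde z$ gives
$$(\nabla\Phi(\tilde z)-\nabla\Phi(z))'(\tilde z-z)\le\lambda_iG_i(\tilde z).\tag{8}$$

*Packing.* Take $y=tx$ in (7), with $t$ on both sides of 1. This gives $\sum_j\lambda_j=\nu+q=\sqrt{\nu k}$. Next take $y=x+x^*$, where $x^*$ attains $\hat v_0(S)$. Then $G_j(y)\le1$, and (2) gives $q\,c'x^*/c'x\le\nu+q$. Since $q/(\nu+q)=1-\sqrt{\nu/k}$, (6) follows.

At most $k$ indices have $\lambda_i>\sqrt{\nu/k}$. For any other $i$, apply (3) with $y=\tilde x$. It gives $g_i(\tilde x)\le1+r$, so (8) yields $r^2/(1+r)\le\lambda_ir$. Hence
$$g_i(\tilde x)\le1+r\le\frac1{1-\lambda_i}\le\frac1{1-\sqrt{\nu/k}},$$
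and $\hat x(S\setminus\{i\})$ satisfies $\xi_i$.

*Covering.* Taking $y=tz$ and then $y=(tx,\tau,u)$ in (7) gives
$$c'x=\nu+q,\qquad\sum_j\lambda_jg_j(x)=q.$$
Let $x^*$ attain $\hat v_h(S)$, and let $u^*$ be the indicator vector of the observations it violates. The point $y=z+(x^*,1,u^*)$ is feasible for (5), because $g_j$ is superadditive and nonnegative on $\mathcal K$. So (7) and (2) give $c'x^*\ge q/\tau$. Therefore $c'x/\tau\le(1+\nu/q)c'x^*$, which gives (6).

Put $w_i=\lambda_ig_i(x)/q$ and $\rho_i=g_i(x)/\tau$. The $w_i$ sum to 1, so at most $k$ indices have $w_i>1/k$. Since $\sum_ju_j\le h\tau$, at most $k_0$ indices have $\rho_i<1-h/k_0$. Fix any other $i$ and drop the subscript, so that $w\le1/k$ and $\rho-w\ge1-\zeta$.

If $\lambda_i=0$, then (8) gives $(\tilde x,\tilde\tau)=(x,\tau)$, and $\theta\rho\ge1$ finishes the argument. Otherwise $\rho\le1$ by complementary slackness. Apply (3) with base point $\tilde x$ and second point $x$, and put $\phi=1/(1+r)$ and $\psi=\tilde\tau/\tau$. Then $g_i(\tilde x)\ge\phi\rho\tau$. The Cauchy–Schwarz inequality and (8) give
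$$\frac{(\psi-\phi)^2}{\phi+\psi/q}\le\frac{(1-\phi)^2}{\phi}+\frac{q(\psi-1)^2}{\psi}\le\frac{qw}{\rho}(\psi-\phi\rho).$$
With $t=\psi/\phi$, this reads
$$\rho(t-1)^2\le w(q+t)(t-\rho).$$
We have $g_i(\tilde x)/\tilde\tau\ge\rho/t$, so it remains to show $t/\rho\le\theta$. We may assume $t>\rho$. Since $(t-1)^2\ge(t-\rho)(t-2+\rho)$, the last display gives $t(\rho-w)\le wq+\rho(2-\rho)\le wq+1$. Thus
$$\frac t\rho\le\frac{1+wq}{\rho(\rho-w)}\le\frac{1+\sqrt{\nu/k}}{(1-\zeta)^2}=\theta.\qquad∎$$

### 2.3. Statistical Guarantees

Let $n_2=\gamma n$ with $0<\gamma<1/6$, and set
$$k=(1-6\gamma)n\epsilon,\qquad k_0=\gamma n\epsilon,\qquad J=\lceil\gamma^{-1}\log(1/\delta)\rceil.$$

*Phase 1: Initial solutions.* Draw $J$ indices $j$ independently and uniformly from $W=\{n_1-n_2,\dots,n_1-1\}$. For each, compute $x_j=\hat x(\xi_1,\dots,\xi_j)$.

*Phase 2: Reconstruction.* Reconstruct each $x_j$ on $D_2$, with $\delta/J$ in place of $\delta$. Return the result with the best objective value.

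**Theorem 2 (Feasibility and objective guarantee).** *Suppose $\gamma^3n\epsilon\ge8\log(J/\delta)$, and that $k>\nu$ (packing) or $\zeta<1$ (covering). For every $P$, the returned solution is feasible for (1) with probability at least $1-\delta$. With probability at least $1-3\delta$, its objective value satisfies the bound in (6) with $S=D$.*

*Proof of Theorem 2.* Feasibility follows from Lemma 1 and a union bound.

For $j\in W$, let $V_j=V(x_j)$, and let $I_j$ indicate that $x_j$ violates $\xi_{j+1}$. Condition on the unordered collection $\xi_1,\dots,\xi_{j+1}$ and on all later observations. This determines $I_{j+1},I_{j+2},\dots$, and by Theorem 1 the conditional mean of $I_j$ is at most
$$\frac{k+k_0}{j+1}\le\frac{(1-5\gamma)\epsilon}{1-2\gamma}\le(1-3\gamma)\epsilon=:\pi.$$
Hence $Ee^{t\sum I_j}\le\exp(n_2\pi(e^t-1))$ for $t>0$. Conditioning instead on the past gives
$$E\exp\Big((1-e^{-t})\sum V_j-t\sum I_j\Big)\le1.$$
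By the Cauchy–Schwarz inequality,
$$E\exp\Big(\tfrac12(1-e^{-t})\sum V_j\Big)\le\exp\Big(\tfrac12n_2\pi(e^t-1)\Big).$$
Take $\bar\pi=(1-2\gamma)\epsilon$ and $e^t=\sqrt{\bar\pi/\pi}$. Markov's inequality gives
$$P\Big(\sum V_j\ge n_2\bar\pi\Big)\le\exp\Big(-\tfrac12n_2(\sqrt{\bar\pi}-\sqrt\pi)^2\Big)\le e^{-\gamma^2n_2\epsilon/8}\le\delta/J.$$
Outside this event, at least a fraction $\gamma$ of the indices in $W$ have $V_j\le(1-\gamma)\epsilon$. Phase 1 misses all of them with probability at most $e^{-\gamma J}\le\delta$.

Fix such a drawn index. By Chernoff's bound, $P(\mathrm{Bin}(n_2,\epsilon)\le(1-\gamma/2)n_2\epsilon)\le e^{-\gamma^2n_2\epsilon/8}\le\delta/J$. So $R\ge\lfloor(1-\gamma/2)n_2\epsilon\rfloor$. By Bernstein's inequality, $x_j$ violates more than $(1-\gamma/2)n_2\epsilon$ observations of $D_2$ with probability at most $e^{-\gamma^2n_2\epsilon/8}\le\delta$.

If none of these three events occurs, Lemma 1 shows that the returned solution is at least as good as $x_j$. Now apply (6) to $x_j$, noting that $\hat v_h$ on a subset of $D$ is at least as good as $\hat v_h(D)$. ∎

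For fixed $\delta$ and growing $n\epsilon$, one can let $\gamma\to0$, so that $k=(1-o(1))n\epsilon$.

For covering, the benchmark can also be a CCP value. Take $h=\lfloor\gamma n\epsilon/4\rfloor$ and $\epsilon_0=\gamma\epsilon/8$. An optimal solution at tolerance $\epsilon_0$ violates more than $h$ observations with probability at most $e^{-\gamma n\epsilon/24}\le\delta$. Otherwise $\hat v_h(D)\le v(\epsilon_0)$, while $\zeta\le1/4+1/k$.

### 2.4. Implications for Linear Programs

Let $\mathcal X=\mathbb R^d_+$. We are free to choose $\mathcal K$ larger than $\mathcal X$, and the unions of ellipsoids used by Hong et al. give a good choice.

**Corollary 1 (Unions of ellipsoids).** *If the rows lie in a union of $L$ ellipsoids contained in $\mathbb R^d_+\setminus\{0\}$, then Theorems 1 and 2 hold with $\nu=2L$.*

*Proof of Corollary 1.* Write the ellipsoids as $\{a:(a-\mu_l)'\Sigma_l^{-1}(a-\mu_l)\le1\}$. Let $\mathcal K=\{x:\sqrt{x'\Sigma_lx}\le\mu_l'x\text{ for all }l\}$. This proper cone contains $\mathbb R^d_+$, its dual contains the ellipsoids, and its defining inequalities are strict for $x>0$. It has the barrier $-\sum_l\log((\mu_l'x)^2-x'\Sigma_lx)$. ∎

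If the union is only a $(1-\epsilon_1)$-content prediction set, learned from separate data, one applies the procedure to the observations inside it. This adds at most $\epsilon_1$ to the violation probability.

For general packing linear programs, Theorem 2 needs $k>d$. Smaller samples can be handled by splitting the variables.

**Corollary 2 (Packing with small samples).** *Suppose the rows are nonnegative, $k\ge4$, and $\gamma^3n\epsilon\ge8\log(MJ/\delta)$, where $M=\lceil d/\lfloor k/4\rfloor\rceil$. Then one can compute a solution that is feasible with probability at least $1-\delta$ and has value at least $\hat v_0(D)/(4M)$ with probability at least $1-3\delta$.*

*Proof of Corollary 2.* Split the coordinates into $M$ blocks of size at most $k/4$. Run the procedure on each block with the other coordinates set to zero, using $\delta/(MJ)$ in Phase 2, and return the best result. The restriction of the SG solution to some block satisfies all observations and has value at least $\hat v_0(D)/M$. On that block $\nu\le k/4$, so the proof of Theorem 2 loses at most a further factor of 4. ∎

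## 3. Sample Size Requirements

We now compare reconstruction with all possible procedures. Let $\mathcal X=\mathcal K$ and $\epsilon\le1/8$. A possibly randomized procedure *achieves ratio* $\alpha\ge1$ if, for every $c$ and $P$, with probability at least $3/4$ it returns a solution that is feasible for (1) and has
$$c'x\le\alpha v(0)\ \ \text{(covering)},\qquad c'x\ge v(0)/\alpha\ \ \text{(packing)}.$$
Let $\alpha_n(\mathcal K)$ be the infimum of the ratios achievable with $n$ observations. Since $v(0)$ is the weakest of our benchmarks, lower bounds on $\alpha_n$ apply to all of them. Theorem 2 with $\delta=1/16$ and $h=0$ gives upper bounds.

### 3.1. Limits for Arbitrary Procedures

Define the *orthant rank* $\ell(\mathcal K)$ as the largest $\ell$ for which there are $a_1,\dots,a_\ell\in\mathcal K^*$ and $y_1,\dots,y_\ell\in\mathcal K$ with
$$a_j'y_j=1,\qquad\sum_{i\ne j}a_i'y_j\le\tfrac12\qquad\text{for all }j.\tag{9}$$
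By diagonal dominance, $\ell\le d$. Diagonal matrices give $\ell(\mathbb S^p_+)\ge p$, and opposite boundary rays give $\ell\ge2L$ for a product of $L$ second-order cones. Every polyhedral cone has $\ell=d$ (Appendix A.2).

**Theorem 3 (Lower bounds).** *There is a universal constant $C$ such that the following hold whenever $n\epsilon\ge1$.*

1. *For covering on any proper cone, $\alpha_n\ge\ell(\mathcal K)/(Cn\epsilon)$.*
2. *Let $\mathcal K=\mathbb S^p_+$ with $p\ge4$ even and $\nu=p$, or let $\mathcal K$ be a product of $L$ second-order cones of equal dimension at least 3 and $\nu=2L$. If $n\epsilon\le d/256$, then for both covering and packing,*
$$\alpha_n\ge1+C^{-1}\min\big\{1,\sqrt{\nu/(n\epsilon)}\big\}.$$
3. *For packing on $\mathbb S^p_+$, $\alpha_n=\infty$ if $n\epsilon\le p-2$.*
4. *For packing on $\mathbb R^d_+$, $\alpha_n\ge d/(Cn\epsilon)$.*

Part 2 shows that no procedure attains the SG value exactly until $n$ is of order $d/\epsilon$. Part 3 shows that the condition $k>\nu$ in Theorem 2 has the right leading constant. As $p\to\infty$, a finite ratio for semidefinite packing becomes possible at $n=(1+o(1))p/\epsilon$.

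### 3.2. Dimension-free Optimality

**Theorem 4 (Characterization of dimension-free optimality).** *Fix $\epsilon\le1/8$ and a family of proper cones of arbitrary dimensions. For covering problems, the following are equivalent.*

1. *The orthant rank is bounded over the family.*
2. *For some $n$, $\alpha_n(\mathcal K)$ is bounded over the family.*
3. *Reconstruction of a data-independent initial solution, with $n_1=0$ and $n_2=\lceil\log(1/4)/\log(1-\epsilon)\rceil$, achieves a ratio that is bounded over the family.*
4. *As $n\to\infty$, $\alpha_n(\mathcal K)\to1$ uniformly over the family.*

*Moreover, the convergence in 4 is attained by reconstruction.*

There is therefore no intermediate case. Either a dimension-free sample gives any prescribed accuracy, or no dimension-free sample gives any bounded ratio.

## 4. Summary of the Rates

Combining Theorem 2 (with $\gamma$ about $1/12$), Corollary 2 and Theorem 3 gives the following rates, up to universal constants. They hold for $C\le n\epsilon\le d/C$, with $C$ a large universal constant and the cones in the last two rows as in Theorem 3.

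| Cone | Covering | Packing |
|---|---|---|
| $\mathbb R^d_+$ | $\alpha_n\asymp\frac d{n\epsilon}$, as for every polyhedral cone | $\alpha_n\asymp\frac d{n\epsilon}$ if $n\epsilon\ge C\log d$ |
| $\mathbb S^p_+$ | $\alpha_n-1\asymp\sqrt{\frac p{n\epsilon}}+\frac p{n\epsilon}$ | $\alpha_n=\infty$ if $n\epsilon\le p-2$; $\alpha_n-1\asymp\sqrt{\frac p{n\epsilon}}$ if $n\epsilon\ge4p$ |
| $L$ second-order cones | $\alpha_n-1\asymp\sqrt{\frac L{n\epsilon}}+\frac L{n\epsilon}$ | $\alpha_n-1\asymp\sqrt{\frac L{n\epsilon}}$ if $n\epsilon\ge8L$ |

Every finite rate in the table is attained by convex optimization followed by reconstruction.

These results have limits. They require the rows to lie in $\mathcal K^*$. For packing, the benchmark is the SG value and not a CCP value at a comparable tolerance. The constants in the sample size condition of Theorem 2 are large, and the proof of Theorem 4 gives neither an explicit rate nor an efficient algorithm.

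## Appendix. Missing Proofs in Section 3

### A.1. Proof of Theorem 3

In each part we draw $P$ at random and show that the average success probability is below $3/4$. Hiding the information in rare observations follows Ehrenfeucht et al. (1989).

*Proof of 1.* Take vectors as in (9) with $\ell=\ell(\mathcal K)$. Let $c=a_0+\sum_{i=1}^\ell a_i$, where $a_0$ is an interior point of $\mathcal K^*$ small enough that $c'y_j\le2$ for all $j$. Let $G=\lceil32n\epsilon\rceil$ and $m=\lfloor\ell/G\rfloor$. The claim is trivial if $m=0$.

Form $G$ disjoint groups of $m$ indices, and hide one uniform index in each, independently. With probability $4\epsilon$, an observation is the row $a_i$ for the hidden index of a uniform group. Otherwise it is the row $c$. The sum of the hidden $y_i$ is always safe, so $v(0)\le2G$.

Call an output cheap if $c'x\le Gm/8$. A cheap output satisfies at most $Gm/8$ of the rows $a_i$. Given the data, the hidden index of each unobserved group is still uniform, and on average at most $4n\epsilon$ groups are observed. So the number of satisfied hidden rows, multiplied by the indicator of cheapness, has mean at most $4n\epsilon+G/8\le G/4$. Feasibility requires $3G/4$ satisfied hidden rows. Hence the output is cheap and feasible with probability at most $1/3$, and $\alpha_n\ge m/16\ge\ell/(1056\,n\epsilon)$.

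*Proof of 2.* Put $\Delta=\max\{2,\lceil128n\epsilon/\nu\rceil\}$, $\eta=\Delta^{-1/2}$ and $N=\Delta\nu/2\ge64n\epsilon$. We construct vectors $b_t,f_t$, $t=1,\dots,N$, with two properties:

- $b_t\pm f_t\in\mathcal K^*$, and $c=N^{-1}\sum_tb_t$ is interior to $\mathcal K^*$.
- For every $\sigma\in\{\pm1\}^N$, some $x\in\mathcal K$ has $b_t'x=1$ and $f_t'x=\eta\sigma_t$ for all $t$.

For $\mathbb S^p_+$, the bound $n\epsilon\le d/256$ gives $\Delta\le p/2$. Let $t=(i,j)$ run over the edges of a $\Delta$-regular bipartite graph on $p/2+p/2$ vertices. Let $b_t'X=(X_{ii}+X_{jj})/2$ and $f_t'X=X_{ij}$, so that $c'X=\operatorname{tr}X/p$. For the second property, take the Gram matrix of the unit vectors $e_i$ on one side and $\eta\sum_{i\sim j}\sigma_{ij}e_i$ on the other.

For second-order cones $\{(s,y):\|y\|_2\le s\}$, the same bound gives $\Delta\le\dim y$. Let $t$ run over $\Delta$ coordinates of $y$ in each factor. Let $f_t$ read that coordinate, and let $b_t$ read the $s$ of that factor. Both properties are immediate.

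Below, upper signs refer to covering and lower signs to packing. Draw $\sigma$ uniformly. Every observation contains all the rows $b_t$. With probability $8\epsilon$ it also contains the extra row $(b_t\pm\sigma_tf_t)/(1\pm\eta)$ for a uniform $t$. Then $v(0)=1$.

Call an output good if it satisfies all the rows $b_t$ and $|c'x-1|\le\eta/8$. For a good output, at most $N/8$ indices have $|b_t'x-1|\ge\eta$. For every other index, the extra row is violated for at least one value of $\sigma_t$, because the two possible rows average to $b_t/(1\pm\eta)$. On average at most $8n\epsilon\le N/8$ signs are observed, and the others remain uniform.

So the number of satisfied extra rows, multiplied by the indicator of goodness, has mean at most $N/2+(N/8+N/8)/2=5N/8$. Feasibility requires $7N/8$ of them. The output is therefore good and feasible with probability at most $5/7<3/4$, and $\alpha_n\ge1+\eta/8$.

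*Proof of 3.* Fix $\alpha<\infty$. A binomial median is at most the ceiling of the mean. We can therefore choose $\pi>\epsilon$ with $P(\mathrm{Bin}(n,\pi)\ge p-1)\le0.6$.

The objective is $\operatorname{tr}X$. Hide a uniform unit vector $y\in\mathbb R^p$. Every observation imposes $\operatorname{tr}X\le1$. With probability $\pi$ it also imposes $Mz'Xz\le1$, where $z\sim N(0,I-yy')$ and $M$ is large. The matrix $yy'$ shows that $v(0)=1$.

Suppose at most $p-2$ vectors $z$ are observed. By orthogonal invariance, $y$ is conditionally uniform on the unit sphere of their orthogonal complement, a subspace of dimension at least 2. Let $w$ be a top unit eigenvector of the output $X$. There is $s_0>0$, depending only on $p$, such that $1-(w'y)^2\ge s_0$ with conditional probability at least $0.9$.

On that event, if $\operatorname{tr}X\ge1/\alpha$, then a fresh $z$ has $Mz'Xz\ge M(w'z)^2/(\alpha p)$, where $w'z$ is normal with variance at least $s_0$. For $M$ large, this exceeds 1 with probability above $\epsilon/\pi$, so $X$ is infeasible. The success probability is thus at most $0.6+0.1<3/4$.

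*Proof of 4.* We show $\alpha_n\ge d/(196n\epsilon)$, and may assume $d>196$. Let $c$ be the all-ones vector, and declare each coordinate bad independently with probability $1/2$. Every observation imposes $x_j\le1$ for all $j$. For each bad $j$, independently with probability $1/(2n)$, it also imposes $x_j\le1/d$. By Hoeffding's inequality, $v(0)\ge d/4$ except with probability $e^{-d/8}$.

For the output $x$, let $T=\{j:x_j>1/d\}$, and let $b$ be the number of bad coordinates in $T$. Feasibility implies $c'x\le|T|+1$. It also implies $(1-1/(2n))^b\ge1-\epsilon$, and hence $b\le4n\epsilon$.

Given the data, the coordinates are bad independently, each with probability at least $1/3$, because $(1-1/(2n))^n\ge1/2$. If $|T|\ge48n\epsilon$, Chernoff's bound shows that $b\le4n\epsilon$ has conditional probability at most $e^{-4.5}$. So, except with probability $e^{-4.5}+e^{-d/8}$, we have $v(0)\ge d/4$ and the output is infeasible or has value below $49n\epsilon$. ∎

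### A.2. Proof of Theorem 4

**Lemma 2 (Triangular systems).** *Suppose $a_1,\dots,a_m\in\mathcal K^*$ and $y_1,\dots,y_m\in\mathcal K$ satisfy $a_i'y_j\le1$ for all $i,j$, $a_i'y_i\ge1/2$ for all $i$, and $a_i'y_j\le9^{-m}$ for $i>j$. Then $\ell(\mathcal K)\ge m$.*

*Proof of Lemma 2.* Replace $y_j$ by $9^{-j}y_j$ and $a_i$ by $9^ia_i/(a_i'y_i)$. The diagonal entries become 1. In column $j$, the entries with $i<j$ sum to at most $2\sum_{t\ge1}9^{-t}=1/4$. Those with $i>j$ sum to at most $2\cdot9^{-m}\sum_{t=1}^{m-1}9^t\le1/4$. ∎

A polyhedral cone has a chain of exposed faces $\{0\}=\mathcal F_0\subsetneq\dots\subsetneq\mathcal F_d=\mathcal K$. Take $y_j\in\mathcal F_j\setminus\mathcal F_{j-1}$, and let $a_i$ expose $\mathcal F_{i-1}$. The matrix $(a_i'y_j)$ is triangular with positive diagonal. The same rescaling, with a large number in place of 9, shows that $\ell=d$.

We also use two theorems of James (1964, 1972); see Pisier (2016, Chapter 11). An *$\omega$-tree* is a complete binary tree of vectors in which each internal node is the midpoint of two children at distance at least $\omega$ from each other.

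- (J1) A Banach space is reflexive if there are $M\ge2$ and $\kappa>0$ such that all $b_1,\dots,b_M$ in its unit ball satisfy
$$\min_{1\le j\le M}\Big\|\sum_{i\le j}b_i-\sum_{i>j}b_i\Big\|\le M-\kappa.\tag{10}$$
- (J2) A reflexive space contains no bounded infinite $\omega$-tree with $\omega>0$.

These have a standard uniform consequence. There is $N=N(M,\kappa,\omega)$ such that, if the *dual* of a finite-dimensional space satisfies (10), then the unit ball of the space contains no $\omega$-tree of depth $N$. Otherwise, take a counterexample $E_N$ for each $N$. An ultraproduct $Y$ of the duals satisfies (10), so it is reflexive. The ultraproduct of the $E_N$ embeds isometrically in $Y^*$, so it is reflexive too. But it contains a bounded infinite $\omega$-tree, contradicting (J2).

*Proof of Theorem 4.* Each of 3 and 4 implies 2. Since $\alpha_n$ is nonincreasing in $n$, Part 1 of Theorem 3 shows that 2 implies 1. It remains to derive 3 and 4 from the assumption that $\ell(\mathcal K)<m$ throughout the family. Let $B=\{x\in\mathcal K:c'x\le1\}$, which is compact, and let $\Lambda=m9^m$.

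*Step 1: Some $\bar x\in B$ has $x\preceq\Lambda\bar x$ for all $x\in B$.* Suppose not. Start with $a_1=c$ and any $y_1\in B$ with $c'y_1=1$. Given $y_1,\dots,y_{i-1}\in B$ with average $\bar y$, separation gives $a_i\in\mathcal K^*$ with $\max_{x\in B}a_i'x>\Lambda a_i'\bar y$. Scale $a_i$ so that this maximum is 1, and let $y_i$ attain it. For $j<i\le m$ we get $a_i'y_j\le m/\Lambda=9^{-m}$, contradicting Lemma 2.

The point $\bar x$ lies in $\mathcal K^\circ$, since a multiple of it dominates an interior point. Also $\Lambda\hat v_0(D_2)\bar x$ satisfies every observation of $D_2$. So the reconstruction of $\bar x$ costs at most $\Lambda\hat v_0(D_2)\le\Lambda v(0)$. With Lemma 1 at $\delta=1/4$, this proves 3.

*Step 2: Trees in $B$ have bounded depth.* Give $\mathbb R^d$ the norm with unit ball $\operatorname{conv}(B\cup-B)$. Its dual norm is $\|b\|_*=\max_{x\in B}|b'x|$. We claim that the dual norm satisfies (10) with $M=2m$ and $\kappa=9^{-m}$.

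If not, there are $b_1,\dots,b_{2m}$ in the dual unit ball and, for each $j$, a point $y_j\in B$ and a sign $s_j$ such that
$$s_jb_i'y_j>1-9^{-m}\ \ (i\le j),\qquad s_jb_i'y_j<-1+9^{-m}\ \ (i>j).$$
Keep $m$ indices with a common sign $s$, and put $a_i=(c+sb_i)/2$. Since $|b_i'x|\le c'x$ on $\mathcal K$, these vectors lie in $\mathcal K^*$ and satisfy the hypotheses of Lemma 2. This contradiction proves the claim.

Fix $\eta>0$ and let $\omega=\eta^2/((1+\eta)\Lambda)$. Define decreasing compact sets by $T_0=B$ and
$$T_{j+1}=\{(x+y)/2:\ x,y\in T_j,\ \|x-y\|\ge\omega\}.$$
A point of $T_j$ is the root of an $\omega$-tree of depth $j$. Hence $T_N=\emptyset$ for some $N$ that depends only on $m$ and $\eta$.

*Step 3: An initial solution determined by $N$ observations.* We combine the version-space idea of Littlestone (1988) with a midpoint argument as in Lancien (1995). Let $v_{\max}=\max_{\xi\in D_1}\hat v_0(\{\xi\})$. By Step 1, $v_{\max}\le\hat v_0(D_1)\le\Lambda v_{\max}$. Let $t\ge0$ be the smallest integer with $\bar v:=(1+\eta)^tv_{\max}\ge\hat v_0(D_1)$. Then
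$$\bar v\le(1+\eta)\hat v_0(D_1),\qquad t\le t_0:=\lceil\log\Lambda/\log(1+\eta)\rceil.$$

Keep a list of observations, initially empty. Let $Q$ be the set of $x\in B$ such that $\bar vx$ satisfies every listed observation. This set is compact, convex and nonempty. Let $j$ be the largest index with $Q\cap T_j\ne\emptyset$, let $x$ be the lexicographically smallest point of $Q\cap T_j$, and put
$$x_0=\bar v\big((1+\eta)x+\eta\bar x\big)\in\mathcal K^\circ.$$
If $x_0$ violates an observation of $D_1$, add that observation to the list and repeat.

Suppose $a$ is a violated row. Then $\bar va'x<1/(1+\eta)$ and $\bar va'\bar x<1/\eta$. By Step 1, the second inequality gives $\|\bar va\|_*\le\Lambda/\eta$. Every $y$ in the new set $Q$ has $\bar va'y\ge1$, so $\|y-x\|\ge\omega$. If such a $y$ were in $T_j$, then $(x+y)/2$ would lie in both $T_{j+1}$ and the old $Q$, contradicting the choice of $j$. So $j$ decreases at each repetition, and at most $N-1$ observations are listed.

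*Step 4: Reconstruction.* The final $x_0$ satisfies all of $D_1$ and costs at most $(1+\eta)(1+2\eta)v(0)$. It is determined by $t$, one observation attaining $v_{\max}$, and the list. A union bound over these choices (Littlestone and Warmuth 1986) gives
$$P\big(V(x_0)>\epsilon/2\big)\le(t_0+1)\,n_1^N(1-\epsilon/2)^{n_1-N}.$$
This is below $1/12$ once $n_1$ exceeds a threshold that depends only on $m$, $\eta$ and $\epsilon$.

Reconstruct $x_0$ with $\delta=1/12$ and $n_2\epsilon\ge32\log12$. The two binomial bounds in the proof of Theorem 2, with $1/2$ in place of $\gamma$, apply when $V(x_0)\le\epsilon/2$. They show that $x_0$ violates more than $R$ observations of $D_2$ with probability at most $1/12$. By Lemma 1, reconstruction achieves ratio $(1+\eta)(1+2\eta)$. Since $\eta$ is arbitrary, 4 follows. ∎
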